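# SHARP LIMITS ON BOOTSTRAPPING NEAREST NEIGHBOR ESTIMATES OF ENTROPY ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003) remarked that ties make their $k^{th}$ nearest neighbor estimator of entropy hard to bootstrap, and that a larger $k$ should ease the difficulty. We determine how far this remedy goes for positive $C^2$ densities on the $p$-dimensional torus. Resamples of size $m\to\infty$ are drawn with replacement from $n\ge m$ observations, and $k$ is deterministic.

Suppose that $k=o(m^{1-p/4})$, or that $p=4$ and $k$ is fixed. For $k\ge2$, we prove that the bootstrap is consistent if and only if $kn/m^{3/2}\to\infty$. For $k=1$, it is consistent if and only if $m=o(n^{1/2})$. Thus the second neighbor raises the admissible resample size to $o(n^{2/3})$, and no higher fixed order raises it further.

For the ordinary bootstrap ($m=n$) and $p\ge2$, no sequence $k$ gives consistency for all these densities. If the density is not uniform and $k=o(n)$, the coverage of the percentile interval tends to zero whenever $p\ge3$. For such densities and such $k$, adding an explicit distribution-free constant makes the ordinary bootstrap consistent exactly when $(k+1)!/n\to\infty$ and $k=o(n^{1-p/4})$.

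**Key Words and Phrases:** Bias, bootstrap, coverage probability, entropy, $k^{th}$ nearest neighbor, lower bound, $m$ out of $n$ bootstrap, ties, torsional angles.

## 1. INTRODUCTION

The internal entropy of a molecule is often estimated from simulated values of its torsional angles. Such an estimate can be used to compare two states only if its sampling error is known, and the bootstrap is a natural way to assess that error.

We measure angles in full turns, so that $p$ angles form a point of the torus $\mathbb T=R^p/Z^p$, with geodesic distance $d$. Let $\mathcal F$ be the class of positive, twice continuously differentiable probability density functions (pdfs) on $\mathbb T$. Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ with pdf $f\in\mathcal F$. We write

$$H=E[-\ln f(X)],\qquad v=\mathrm{Var}[\ln f(X)].\tag{1}$$

For points $y_1,\ldots,y_m$, not necessarily distinct, let $R_a$ be the $k^{th}$ smallest of the distances $d(y_a,y_b)$, $b\ne a$. Extending the estimator of Kozachenko and Leonenko (1987), Singh et al. (2003) proposed the Euclidean version of

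$$\hat H_k(y_1,\ldots,y_m)=\frac1m\sum_{a=1}^m\ln(mVR_a^p)-\Psi(k),\tag{2}$$

where $V=\pi^{p/2}/\Gamma(p/2+1)$ and $\Psi$ is the digamma function.

For independent observations this estimator is well understood. Devroye and Györfi (2022) characterized its $L^1$ consistency for $k=1$. Central limit theorems were given by Penrose and Yukich (2013) and by Delattre and Fournier (2017). Berrett, Samworth, and Yuan (2019) proved efficiency for $p\le3$, under smoothness and tail conditions, for a range of $k$ growing faster than $\ln^5n$.

A bootstrap sample contains repeated points, and (2) equals $-\infty$ if one of them occurs $k+1$ times. In their Remark 19, Singh et al. (2003) pointed out this danger and noted that higher order neighbors make it less likely. Holmes and Nemenman (2019) showed numerically that duplicates distort the related estimators of mutual information.

General results on smaller resamples apply when $m^2/n\to0$, and for larger $m$ if the statistic is insensitive to ties (Politis and Romano, 1994; Bickel, Götze, and van Zwet, 1997). For matching estimators, the bootstrap fails with a fixed number of neighbors (Abadie and Imbens, 2008), but becomes consistent when that number grows suitably (Lin and Han, 2024). Closest to our work, Cattaneo and Jansson (2022) showed that the bootstrap can fail for efficient kernel estimators of $\int f^2$, because resampling reintroduces a bias from diagonal terms. The shift found below is a nearest neighbor counterpart of that bias. We are not aware of an earlier theorem that identifies when the bootstrap works for (2).

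Let $I_1,\ldots,I_m$ be independent and uniform on $\{1,\ldots,n\}$, and independent of the data. Here $k=k_n$ and $m=m_n$ are deterministic, $1\le k<m\le n$, and $m\to\infty$. Put $\hat H=\hat H_k(X_1,\ldots,X_n)$, $\hat H^*=\hat H_k(X_{I_1},\ldots,X_{I_m})$ and

$$T_n=\sqrt n(\hat H-H),\qquad T_n^*=\sqrt m(\hat H^*-\hat H).\tag{3}$$

We call the bootstrap *consistent* at $f$ if the Lévy distance between the distribution function of $T_n$ and the conditional distribution function of $T_n^*$, given the data, tends to zero in probability.

In Section 2, we show that repeated points shift the estimate downward even when no distance $R_a$ vanishes. This gives the sharp lower bound on $k$ in Theorem 18. Theorem 19 treats the ordinary bootstrap, and Theorem 22 gives two repairs for $p\le3$. The main tool is a variance bound that holds for every $k$, both for the data and for resamples. Section 3 gives an example with two von Mises angles. Section 4 evaluates our formulas at the sample size used by Singh et al. (2003).

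## 2. BOOTSTRAP DISTRIBUTION OF THE $k^{th}$ NEAREST NEIGHBOR ESTIMATOR

Throughout, $f\in\mathcal F$, $\mu$ is the law of $X$, and $B(x,r)$ is the closed ball. For $r\le\sqrt p/2$, the diameter of $\mathbb T$, the mass $\mu(B(x,r))$ lies between two positive multiples of $r^p$.

The norms $\|\cdot\|_q$ and the symbols $o_P$, $O_P$ refer to the joint law of the data and the resample. By Markov's inequality, an $o_P(1)$ term is also conditionally negligible, in probability. Constants $C$ may depend on $f$, $p$ and $q$. They depend on $k$ only when $k$ is declared fixed.

Let $Y_1,\ldots,Y_m$ denote either the resample or an independent sample from $f$. In the first case, $E^*$ and $\mathrm{Var}^*$ are conditional on the data. In the second case, they are unconditional. The data themselves form an independent sample with $m=n$. Define

$$\tau_a=m\mu(B(Y_a,R_a)),\qquad g(x,r)=\ln\frac{f(x)Vr^p}{\mu(B(x,r))},\qquad \ell(t)=\ln t,$$

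with the conventions $g(x,0)=0$ and $\ell(0)=0$, and put

$$L_Y=-\frac1m\sum_a\ln f(Y_a),\qquad M_Y=\frac1m\sum_a\ell(\tau_a/k),\qquad G_Y=\frac1m\sum_ag(Y_a,R_a).$$

If all the $R_a$ are positive, then

$$\hat H_k(Y_1,\ldots,Y_m)=L_Y+M_Y+G_Y+\ln k-\Psi(k).\tag{4}$$

A similar decomposition was used by Devroye and Györfi (2022). We write $L,M,G$ for the data and $L^*,M^*,G^*$ for the resample. Let $\tilde H$ be the right side of (4) for the resample. It is always finite, and $\hat H^*$ equals either $\tilde H$ or $-\infty$.

**Lemma 5.** *Let $\theta=\binom m{k+1}n^{-k}$. The conditional probability that $\hat H^*=-\infty$ is almost surely constant, and it lies between $1-e^{-\theta/e}$ and $\theta$. For $m=n$, $\theta\to0$ if and only if $(k+1)!/n\to\infty$.*

**Proof.** The data are almost surely distinct, so $\hat H^*=-\infty$ exactly when some index is drawn more than $k$ times. The union bound gives the upper estimate.

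A given index is drawn exactly $k+1$ times with probability $(\theta/n)(1-1/n)^{m-k-1}\ge\theta/(en)$. Multinomial counts $w_i$ satisfy $P[\text{all }w_i\le k]\le\prod_iP[w_i\le k]$ (Mallows, 1968). This gives the lower estimate.

For $m=n$, we have $\theta\le n/(k+1)!$. Along a subsequence on which $n/(k+1)!$ stays away from zero, $k=O(\ln n)$, and hence $\theta\sim n/(k+1)!$. ∎

A mass at $-\infty$ is a lower bound for the Lévy distance. Also, the inequalities that define this distance can be averaged over the data. Hence consistency implies that

$$\theta\to0,\quad\text{and the unconditional laws of }\sqrt m(\tilde H-\hat H)\text{ and }T_n\text{ are at Lévy distance }o(1).\tag{6}$$

To study $M_Y$, define for $0\le t\le m$

$$Z_a(t)=\#\{b\ne a:\ m\mu(B(Y_a,d(Y_a,Y_b)))\le t\}.$$

Then $\tau_a=\min\{t:Z_a(t)\ge k\}$. We omit the subscript when $a=1$. Part (b) of the next lemma is a representation of the type introduced by Bahadur (1966).

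**Lemma 7.** *For both kinds of sample, all $1\le k<m$ and all $q\ge2$,*

*(a) $\|\tau/k-1\|_q\le Ck^{-1/2}$ and $\|\ell(\tau/k)\|_q\le C$.*

*(b) $\|\ell(\tau/k)+Z(k)/k-1\|_8\le Ck^{-5/8}$.*

**Proof.** Put $\zeta(t)=Z(t)-t$. We first show that, for $0\le s\le t\le m$,

$$\|\zeta(0)\|_q\le C,\qquad\|\zeta(t)-\zeta(s)\|_q\le C(1+t-s)^{1/2},\qquad E[Z(t)-Z(0)]\le t.\tag{8}$$

For each $x$, the variable $\mu(B(x,d(x,X)))$ is uniform on $(0,1)$. Every binomial variable $K$ satisfies $\|K-EK\|_q\le C(1+EK)^{1/2}$. These facts give (8) for an independent sample.

For a resample, $Z(0)$ is $\mathrm{Bin}(m-1,1/n)$. Given the data and $I_1$, the increment $Z(t)-Z(s)$ is $\mathrm{Bin}(m-1,K/n)$, where $K$ is $\mathrm{Bin}(n-1,(t-s)/m)$. Since $m\le n$,

$$\|(m-1)K/n-(t-s)\|_q\le C(1+t-s)^{1/2}.$$

A second, conditional, use of the binomial bound gives (8).

(a) If $\tau>k+y$, then $\zeta(k+y)<-y$. If $\tau<k-y$, then $\zeta(k-y)\ge y$. Therefore $P[|\tau-k|>s\sqrt k]\le Cs^{-q/2}$ for $s\ge1$ and every $q$. This proves the first bound and controls the upper tail of $\ell(\tau/k)$. For the lower tail, (8) and the first bound give

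$$P[0<\tau\le ke^{-s}]\le\min(ke^{-s},C/k)\le Ce^{-s/2},\qquad s\ge1.$$

(b) We may assume that $k$ is large. Let $A=\{|\tau-k|\le k^{3/5}\}$. By (a), $P(A^c)$ decreases faster than every power of $k$, while the variable in (b) is bounded in $L^{16}$. Thus $A^c$ contributes at most $C/k$ to the norm.

On $A$, we have $|\ell(\tau/k)-(\tau-k)/k|\le k^{-4/5}$. Moreover, $Z(\lceil\tau\rceil-1)<k\le Z(\lceil\tau\rceil)$, so

$$|\tau-k+\zeta(k)|\le1+\max_t|\zeta(t)-\zeta(k)|,$$

where $t$ ranges over the integers in $[0,m]$ with $|t-k|\le k^{3/5}+1$. By (8), the $L^8$ norm of the maximum is at most $C(k^{3/5})^{1/8+1/2}=Ck^{3/8}$. Dividing by $k$ proves (b). ∎

The following lemma bounds the variance of a sum of local terms.

**Lemma 9.** *Let $\rho_a$ and $r_a\in[0,\sqrt p]$ be obtained by applying the same measurable rules to $Y_a$ and the unordered collection of the other points. Suppose that, for every $h>0$, the variable $\rho_a1\{r_a\le h\}$ depends only on $Y_a$ and the points in $B(Y_a,h)$. If $\|mr_1^p/k\|_8\le C$, then*

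$$E\,\mathrm{Var}^*\Big[\sum_a\rho_a\Big]\le Cmk\|\rho_1\|_8^2.$$

**Proof.** First consider independent points with an arbitrary common law $\nu$. Let $A_l$ be disjoint sets, and let $S_l$ be a function of the points falling in $A_l$. We claim that

$$\mathrm{Var}\Big[\sum_lS_l\Big]\le6\sum_l\mathrm{Var}[S_l].\tag{10}$$

Write $\nu_l=\nu(A_l)$. Let $Y^{(l)}$ equal $Y$ if $Y\in A_l$, and a dummy symbol otherwise. Take $l\ne j$, and let $\phi(Y^{(l)})$ and $\chi(Y^{(j)})$ be shifted so that they vanish at the dummy symbol. Then $\mathrm{Cov}(\phi,\chi)=-E\phi\,E\chi$. The Cauchy–Schwarz inequality gives $(E\phi)^2\le\nu_l\mathrm{Var}[\phi]/(1-\nu_l)$, and similarly for $\chi$. So, if $\nu_l,\nu_j\le1/2$, the maximal correlation of $Y^{(l)}$ and $Y^{(j)}$ is at most $2\sqrt{\nu_l\nu_j}$.

Maximal correlation is unchanged when a pair is replaced by a sequence of independent copies of that pair (Witsenhausen, 1975). The same bound therefore holds for the correlation of $S_l$ and $S_j$. With $\sigma_l^2=\mathrm{Var}[S_l]$, the sum over the sets with $\nu_l\le1/2$ has variance at most

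$$\sum\sigma_l^2+2\Big(\sum\sqrt{\nu_l}\,\sigma_l\Big)^2\le3\sum\sigma_l^2.$$

At most one set remains, and (10) follows.

Now put $h_j=(2^jk/m)^{1/p}$. Write $\rho_a=\sum_{j\ge0}\rho_a^{(j)}$, where $\rho_a^{(0)}=\rho_a1\{r_a\le h_0\}$ and $\rho_a^{(j)}=\rho_a1\{h_{j-1}<r_a\le h_j\}$ for $j\ge1$. The inequalities of Hölder and Markov give $\|\rho_1^{(j)}\|_4\le C2^{-j}\|\rho_1\|_8$.

Tile $\mathbb T$ by cubes $Q$ of side $1/\lceil1/h_j\rceil$. These cubes can be divided into at most $C$ classes so that, within each class, their $h_j$-neighborhoods are disjoint. Applying (10) conditionally to each class, we obtain

$$E\,\mathrm{Var}^*\Big[\sum_a\rho_a^{(j)}\Big]\le C\sum_QE\Big(\sum_{a:Y_a\in Q}\rho_a^{(j)}\Big)^2\le Cm\,E\big[K(\rho_1^{(j)})^2\big],$$

where $K$ is the number of points in the cube containing $Y_1$. By (8), $\|K\|_2\le C2^jk$. The right side is therefore at most $Cmk2^{-j}\|\rho_1\|_8^2$. Since $(E\,\mathrm{Var}^*)^{1/2}$ is a seminorm, summing over $j$ completes the proof. ∎

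Let $\xi$ have the $\mathrm{Beta}(k,m-k)$ distribution, put $J=\lfloor n\xi\rfloor$, and define

$$\delta=\Psi(k)-\Psi(n)+\ln\frac nk-E\Big[\Big(\Psi(J)-\Psi(n)+\ln\frac mk\Big)1\{J\ge1\}\Big].\tag{11}$$

This number depends only on $k$, $m$ and $n$. The next theorem identifies it as the shift caused by repeated points.

**Theorem 12.** *(a) For both kinds of sample and all $1\le k<m$,*

$$m\,\mathrm{Var}[M_Y]\le C\big[k^{-1/4}+(k/m)^{2/p}\big].$$

*(b) $EM=\Psi(k)-\Psi(n)+\ln(n/k)$ and $EM^*=EM-\delta$.*

*(c) If $2\le k\le m/2$ and $kn/m\to\infty$, then*

$$\delta=(1+o(1))\frac m{(k-1)n}+O(1/m).$$

**Proof.** (a) Put $u=k/m$. Let $B_x$ be the ball about $x$ of mass $u$, and let $h(x,y)=1\{y\in B_x\}$. Then

$$mM_Y=m+\sum_a\rho_a-\frac Sk,\qquad\rho_a=\ell(\tau_a/k)+\frac{Z_a(k)}k-1,\qquad S=\sum_{a\ne b}h(Y_a,Y_b).$$

Take $r_a$ to be the larger of $R_a$ and the radius of $B_{Y_a}$. Lemmas 7 and 9 give $E\,\mathrm{Var}^*[\sum\rho_a]\le Cmk^{-1/4}$.

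Let $\nu$ be the conditional law of $Y_1$, and put $h_1(x)=\int h(x,y)\nu(dy)$ and $h_2(y)=\int h(x,y)\nu(dx)$. The variance formula for $U$-statistics gives

$$\mathrm{Var}^*[S]\le Cm^3\int\big[(h_1-u)^2+(h_2-u)^2\big]d\nu+Cm^2\iint h\,d\nu\,d\nu.$$

Since $\ln f$ is Lipschitz, translation of the ball shows that $\mu(B(x,r))/\mu(B(y,r))=1+O(d(x,y))$. Take $r=d(x,y)$. If either mass is at most $u$, then $r\le Cu^{1/p}$. As $\mu(B(y,d(y,X)))$ is uniform, it follows that

$$u(y):=\mu\{x:y\in B_x\}=u+O(u^{1+1/p}).$$

If $\nu=\mu$, then $h_1=u$ and $h_2(y)=u(y)$. If $\nu$ is the empirical law, then, given $X_i$, the variables $nh_1(X_i)-1$ and $nh_2(X_i)-1$ are $\mathrm{Bin}(n-1,u)$ and $\mathrm{Bin}(n-1,u(X_i))$. Using $1/n\le1/m\le u$, we find in both cases that

$$E\,\mathrm{Var}^*[S]\le C(m^2u+m^3u^{2+2/p}).$$

Consequently,

$$m\,E\,\mathrm{Var}^*[M_Y]\le C\big[k^{-1/4}+(k/m)^{2/p}\big].\tag{13}$$

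This proves (a) for an independent sample.

For the resample, it remains to bound $\mathrm{Var}[E^*M^*]$. Let $U_{i,j}$ be the mass of the ball about $X_i$ that reaches its $j^{th}$ neighbor in the data, with $U_{i,0}=0$. Rank the data by distance from $X_{I_1}$, starting at rank 0. Given the data and $I_1$, the other $m-1$ draws have independent ranks, uniform on $\{0,\ldots,n-1\}$. The $k^{th}$ smallest of these ranks is distributed as $J$. Thus $\tau=mU_{I_1,J}$, with $J$ independent of the data and of $I_1$, and

$$E^*M^*=\sum_{j=1}^{n-1}P[J=j]\Big(M_j+\ln\frac{mj}{nk}\Big),$$

where $M_j$ is the statistic $M$ computed with $j$ neighbors. Apply (13) to each $M_j$. By Minkowski's inequality,

$$\big(n\,\mathrm{Var}[E^*M^*]\big)^{1/2}\le C\,E\big[(J^{-1/8}+(J/n)^{1/p})1\{J\ge1\}\big].$$

On $\{J\ge1\}$, we have $m\xi/2\le J\le n\xi$. Also $E(m\xi)^{-1/8}\le Ck^{-1/8}$ and $E\xi^{1/p}\le(k/m)^{1/p}$. Since $m\le n$, assertion (a) follows.

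(b) The variable $U_{i,j}$ is $\mathrm{Beta}(j,n-j)$, so $E\ln U_{i,j}=\Psi(j)-\Psi(n)$ for $j\ge1$. Now use $\tau=mU_{I_1,J}$.

(c) Put $W=n\xi$ and $\eta=kn/m$. We have $E\ln\xi=\Psi(k)-\Psi(m)$ and $\Psi(j)=\ln j-1/(2j)+O(j^{-2})$. Hence (11) becomes $\delta=E[\phi(W)/W]+O(1/m)$, where

$$\phi(w)=\begin{cases}w\big(\ln w-\Psi(\lfloor w\rfloor)\big),&w\ge1,\\ w\ln(w/\eta),&0<w<1.\end{cases}$$

Absorbing the factor $1/W$ into the beta density gives

$$E[\phi(W)/W]=\frac{m-1}{(k-1)n}\,E\phi(W'),$$

where $W'/n$ is $\mathrm{Beta}(k-1,m-k)$.

The density of $W'$ is log-concave, and its standard deviation is at least $n\sqrt k/(Cm)\ge\sqrt\eta/C$. A log-concave density is bounded by the reciprocal of its standard deviation, so this density is at most $C\eta^{-1/2}$. Therefore $W'\to\infty$ in probability, and $\{W'<1\}$ contributes $O(\eta^{-1/2}\ln\eta)$ to $E\phi(W')$. By unimodality, the density of the fractional part $\{W'\}$ is $1+O(\eta^{-1/2})$. Finally, $\phi(w)=\{w\}+\frac12+O(1/w)$ for $w\ge1$. Thus $E\phi(W')\to1$. ∎

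The term $G_Y$ carries the usual smoothing bias. Its coefficient, which also appears in Berrett et al. (2019), is

$$\lambda=\lambda(f)=\frac1{p(p+2)V^{2/p}}\int_{\mathbb T}\frac{\|\nabla f\|^2}{f^{1+2/p}}\,dx.\tag{14}$$

Both $\lambda$ and $v$ are positive unless $f$ is uniform.

**Lemma 15.** *(a) $\|G_Y\|_2\le C(k/m)^{2/p}$. If $k\to\infty$ and $k/m\to0$, then $G_Y=-(\lambda+o_P(1))(k/m)^{2/p}$.*

*(b) Let $k$ be fixed and $p\le4$. Put $b_0=0$ for $p\le3$ and $b_0=-\lambda\Gamma(k+\frac12)/\Gamma(k)$ for $p=4$. Then $\sqrt n\,EG\to b_0$. If $m/n\to0$, then also $\sqrt m\,EG^*\to b_0$.*

*(c) For fixed $k$ and $p\le4$, $T_n$ converges in law to $N(b_0,\sigma^2)$ for some $\sigma^2\ge0$.*

**Proof.** Write $u=\mu(B(x,r))$. Taylor's formula gives $|g(x,r)|\le Cu^{2/p}$ and, uniformly in $x$ as $u\to0$,

$$g(x,r)=-(\Lambda(x)+o(1))u^{2/p},\qquad\Lambda=\frac{\Delta f}{2(p+2)V^{2/p}f^{1+2/p}}.$$

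Integration by parts gives $E\Lambda(X)=\lambda$.

(a) By Lemma 7(a), $(m/k)^{2/p}g(Y_1,R_1)$ is bounded in every $L^q$. If $k\to\infty$ and $k/m\to0$, it differs from $-\Lambda(Y_1)$ by $o(1)$ in $L^1$. The average of the $\Lambda(Y_a)$ tends to $\lambda$ in probability.

(b) The variable $\tau$ is independent of $Y_1$. For an independent sample, it is distributed as $m\xi$, which converges to the gamma law with shape $k$. For a resample with $m/n\to0$, we have $J\to\infty$ and $nU_{I_1,J}/J\to1$ in probability, so $\tau$ has the same limit. Moments converge by Lemma 7(a), and the expansion of $g$ gives (b).

(c) By (4) and Theorem 12(b), $E\hat H-H=\ln n-\Psi(n)+EG$. Hence $ET_n\to b_0$.

Identify $\mathbb T$ with the unit cube, and let $R_i'\ge R_i$ be the Euclidean $k^{th}$ nearest neighbor distances. We use the following special case of Theorem 3.2 of Penrose and Yukich (2013). For a positive continuous pdf on the closed cube, a fixed $k$ and a bounded continuous function $\phi$, the sum

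$$n^{-1/2}\sum_i\big[\phi(nV(R_i')^p)-E\phi(nV(R_i')^p)\big]$$

converges in law to a centered, possibly degenerate, normal distribution.

Take $\phi_A(t)=\max(-A,\min(A,\ln t))$. Apply Lemma 9 with $\rho_i=\ln(nVR_i^p)-\phi_A(nV(R_i')^p)$ and $r_i=R_i'$. The moment condition holds because a Euclidean ball of radius $r\le\sqrt p$ centered in the cube has mass at least $r^p/C$. Moreover, $P[R_1'\ne R_1]\to0$, and $\ln(nVR_1^p)$ is bounded in every $L^q$. Thus $\limsup_n\|\rho_1\|_8\to0$ as $A\to\infty$.

It follows that $T_n-ET_n$ is approximated arbitrarily well in $L^2$ by sums with centered normal limits. These limits form a Cauchy family in the Lévy metric, which proves (c). ∎

Put $N_n=\sqrt n(L-H)$ and $N_n^*=\sqrt m(L^*-L)$. Since $\ln f$ is bounded, the law of $N_n$ tends to $N(0,v)$. By Lindeberg's theorem, so does the conditional law of $N_n^*$, almost surely. If $k\to\infty$ and $k/m\to0$, then (4) and Theorem 12 give

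$$T_n=N_n+\sqrt n\,G+o_P(1),\tag{16}$$

$$\sqrt m(\tilde H-\hat H)=N_n^*-\sqrt m\,\delta+\sqrt m(G^*-G)+o_P(1).\tag{17}$$

We can now determine how many neighbors the bootstrap needs.

**Theorem 18.** *Let $f\in\mathcal F$. Suppose that $k=o(m^{1-p/4})$, or that $p=4$ and $k$ is fixed.*

*(a) If $k=1$, the bootstrap is consistent at $f$ if and only if $m^2/n\to0$.*

*(b) If $k\ge2$, the bootstrap is consistent at $f$ if and only if $kn/m^{3/2}\to\infty$.*

**Proof.** For $k=1$, we have $\theta\le m^2/n$. For $k\ge2$,

$$\theta\le\frac{n(m/n)^{k+1}}{(k+1)!}\le\frac{m^3}{k^2n^2}.$$

So each stated condition implies $\theta\to0$. By (6), consistency also implies $\theta\to0$, and we may assume this throughout. Passing to subsequences, we may further assume that $k\to\infty$ or that $k$ is fixed.

*Growing $k$.* By Lemma 15(a), the terms involving $G$ and $G^*$ in (16) and (17) are $o_P(1)$. Hence the bootstrap is consistent if and only if $\sqrt m\,\delta\to0$. By Theorem 12(c), this is the condition in (b).

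*Fixed $k$: necessity.* Now $p\le4$, and $\theta\to0$ means $m=o(n^{k/(k+1)})$. This is the assertion for $k=1$.

Let $k\ge2$. By Theorem 12(a) and Lemma 15(a), $\sqrt m(\tilde H-\hat H)$ has bounded variance. By (6) and Lemma 15(c), it converges in law to $N(b_0,\sigma^2)$. Its mean is therefore bounded and, by uniform integrability, tends to $b_0$. That mean equals

$$-\sqrt m\,\delta+\sqrt m(EG^*-EG)=-\sqrt m\,\delta+b_0+o(1).$$

Thus $\sqrt m\,\delta\to0$, and Theorem 12(c) gives $m^{3/2}/n\to0$.

*Fixed $k$: sufficiency.* In both (a) and (b), we have $m^{3/2}/n\to0$. Let $D$ be the set of indices drawn, and put $s=m-|D|$, so that $Es\le m^2/(2n)$. Add $s$ unused indices, chosen uniformly, to form a set $D^\circ$. By symmetry, $D^\circ$ is a uniform subset of size $m$. Let $\hat H^\circ$ be the estimator (2) computed from this subsample.

Condition on all the indices, and suppose that $s\le m/2$ and that no index is drawn more than $k$ times. This event has probability tending to one. Call $i\in D^\circ$ *regular* if it is drawn exactly once. At most $2s$ indices in $D^\circ$ are irregular.

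Fix $i\in D$, and order the other points of the subsample by distance from $X_i$. This ordering is a uniform permutation, independent of the masses $U_{(1)}<\cdots<U_{(m-1)}$ of the corresponding balls. The $k^{th}$ neighbor of $X_i$ in the resample has some rank $K\ge1$, which is determined by the permutation. Therefore

$$E|\ln U_{(K)}-\ln U_{(k)}|=E|\Psi(K)-\Psi(k)|\le E|K-k|.$$

Since $g$ is bounded, the summands of $\hat H^*$ and $\hat H^\circ$ that belong to $X_i$ differ in $L^1$ by at most $C\,E|K-k|$.

The excess $(K-k)^+$ is at most the number of added points that precede the $k^{th}$ point of $D\setminus\{i\}$. This number has mean $ks/(m-s)$. The deficit $(k-K)^+$ is at most $k$. For regular $i$, it vanishes unless one of the first $k$ points is repeated, which has probability at most $ks/(m-1)$.

Thus a regular index contributes at most $Cs/m$, in $L^1$, to $m(\hat H^*-\hat H^\circ)$. An irregular index contributes at most $k+1$ summands, each bounded in $L^1$. The conditional mean of $|\hat H^*-\hat H^\circ|$ is therefore at most $Cs/m$, and

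$$\sqrt m(\hat H^*-\hat H^\circ)=O_P(m^{3/2}/n)=o_P(1).$$

Also $\sqrt m(\hat H-H)=o_P(1)$, so $T_n^*=\sqrt m(\hat H^\circ-H)+o_P(1)$.

We finish with the subsampling argument of Politis and Romano (1994). The conditional probability of $\{\sqrt m(\hat H^\circ-H)\le x\}$, given the data, is a $U$-statistic of order $m$ with an indicator kernel. Its variance is at most $m/n$, and its mean is $P[T_m\le x]$. Lemma 15(c) now gives consistency. ∎

For fixed $k$, zero distances disappear as soon as $m=o(n^{k/(k+1)})$. Theorem 18 shows that, for $p\le4$, this improvement with $k$ gives no wider range of consistency beyond $k=2$.

We turn to $m=n$ and drop the restriction on the smoothing bias. Fix $z>0$, and let $\Phi$ be the standard normal distribution function. The *percentile interval* lies between the conditional quantiles of $\hat H^*$ of levels $\Phi(-z)$ and $\Phi(z)$.

**Theorem 19.** *Let $m=n$. In (a)–(c), let $f\in\mathcal F$ be non-uniform and let $k=o(n)$.*

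*(a) For $p=1$, the bootstrap is consistent at $f$ if and only if $k/n^{1/2}\to\infty$ and $k/n^{3/4}\to0$.*

*(b) For $p\ge2$, consistency at $f$ requires $\lambda(f)k^{1+2/p}/n^{2/p}\to1$. For $p=2$, this condition is also sufficient.*

*(c) For $p\ge3$, the probability that the percentile interval contains $H$ tends to zero. For $p=2$, its upper limit is at most*

$$\Phi\big(z-2\sqrt{\lambda/v}\big)-\Phi\big(-z-2\sqrt{\lambda/v}\big),$$

*which is below the nominal level.*

*(d) For $p\ge2$ and every sequence $1\le k<n$, the bootstrap is inconsistent at some non-uniform $f\in\mathcal F$.*

**Proof.** Along a subsequence with bounded $k$, Lemma 5 shows that $\hat H^*=-\infty$ with probability tending to one. The bootstrap is then inconsistent, and the coverage tends to zero. So in (a)–(c) we may assume $k\to\infty$. Put

$$\alpha=\sqrt n\,\delta\sim\sqrt n/k,\qquad\beta=\lambda\sqrt n(k/n)^{2/p}.$$

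By (16), (17) and Lemma 15(a),

$$T_n=N_n-\beta+o_P(1+\beta),\qquad\sqrt n(\tilde H-\hat H)=N_n^*-\alpha+o_P(1+\beta).\tag{20}$$

If $\beta$ is bounded, consistency is therefore equivalent to $\theta\to0$ and $\alpha-\beta\to0$. If $\beta\to\infty$, divide both variables in (20) by $\beta$. This does not increase their Lévy distance, so consistency requires $\alpha/\beta\to1$ by (6). Considering subsequences, we see that consistency always implies

$$\alpha-\beta=o(1+\beta).\tag{21}$$

(a) Here $\alpha^2\beta\sim\lambda n^{-1/2}\to0$. Together with (21), this forces $\alpha\to0$ and $\beta\to0$, which are the stated conditions. They are sufficient by Theorem 18.

(b) Here $\alpha^{2/p}\beta\sim\lambda n^{1/2-1/p}\ge\lambda$. By (21), $\beta$ cannot tend to zero along a subsequence. Hence $\beta/\alpha\to1$, which is the stated condition. For $p=2$, this condition makes both $\alpha$ and $\beta$ tend to $\sqrt\lambda$, and it makes $\theta$ tend to zero. It is then sufficient.

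(c) Since $\hat H^*\le\tilde H$, adding the relations in (20) gives

$$\sqrt n(\hat H^*-H)\le O_P(1)-\alpha-\beta(1+o_P(1)).$$

If $\alpha+\beta\to\infty$, the upper endpoint of the interval lies below $H$ with probability tending to one. This is always the case for $p\ge3$, because $\alpha^{2/p}\beta\to\infty$.

For $p=2$, it remains to consider subsequences on which $\alpha+\beta\to s<\infty$. Since $\alpha\beta\to\lambda$, we have $s\ge2\sqrt\lambda$. Also $k$ is of order $\sqrt n$, so $\theta\to0$. By (20), the endpoints are

$$H+n^{-1/2}\big(N_n-s\pm z\sqrt v+o_P(1)\big).$$

The coverage tends to $\Phi(z-s/\sqrt v)-\Phi(-z-s/\sqrt v)$, which is strictly decreasing in $s\ge0$.

(d) If $k=o(n)$ along a subsequence, two densities with different positive values of $\lambda$ cannot both satisfy (b) along it.

Otherwise $k\ge cn$ eventually, for some $c\in(0,1)$. Take $f=1-c/2+(c/2)f_0$, where $f_0$ is a smooth pdf. Then $\mu(B(x,r))\le Vr^p+c/2$. By Lemma 7(a) and the union bound, all the masses $U_{i,k}$ exceed $3c/4$ with probability tending to one. On this event $VR_i^p\ge c/4$ for all $i$, and so $\hat H\ge\ln(c/4)$.

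Since the torus is bounded, $\hat H^*\le A$ for a constant $A$ depending only on $c$ and $p$. With probability tending to one, therefore,

$$\hat H^*-\hat H\le A-\ln(c/4),\qquad\hat H-H\ge\ln(c/4)-H.$$

As $f_0$ concentrates at a point, $H\to-\infty$. Choose $f_0$ so that the second bound exceeds the first. The laws of $T_n^*$ and $T_n$ then separate. ∎

Because the shift does not depend on $f$, it can be removed. Write $\delta_k$ for the value of (11) when $m=n$.

**Theorem 22.** *Let $m=n$ and $k=o(n)$, and let $f\in\mathcal F$ be non-uniform.*

*(a) The bootstrap with $\hat H^*+\delta_k$ in place of $\hat H^*$ is consistent at $f$ if and only if $(k+1)!/n\to\infty$ and $k=o(n^{1-p/4})$.*

*(b) Under the two conditions in (a), put $\omega=\delta_{2k}/(\delta_{2k}-\delta_k)$ and $\bar H=\omega\hat H_k+(1-\omega)\hat H_{2k}$. Then $\sqrt n(\bar H-H)$ converges in law to $N(0,v)$, and the ordinary bootstrap of $\bar H$ is consistent at $f$.*

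**Proof.** (a) Consistency requires $\theta\to0$. By Lemma 5, this is the first condition, and it implies $k\to\infty$. Relations (20) and (21) then apply with $\alpha=0$, so consistency holds exactly when $\beta\to0$. This is the second condition.

(b) By Theorem 12(c), $\omega\to-1$. Also $\omega\delta_k+(1-\omega)\delta_{2k}=0$. Combine (16) and (17) for the orders $k$ and $2k$. The shifts cancel, the smoothing terms are negligible, and zero distances have probability tending to zero. Only $N_n$ and $N_n^*$ remain. ∎

**Remark 23.** *The lower bounds concern the estimator (2) with repeated points counted according to multiplicity, and with the same deterministic $k$ in the data and the resample. They do not apply to subsampling without replacement. Lemma 5 holds for every distribution without atoms. The other results are proved only for $\mathcal F$, and we make no claim for densities with zeros or unbounded support.*

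## 3. EXAMPLE

Consider two independent von Mises angles with concentration $\kappa>0$, so that $p=2$ and

$$f(x_1,x_2)\propto\exp\{\kappa\cos2\pi x_1+\kappa\cos2\pi x_2\}.$$

From (14),

$$\lambda=\frac1{8\pi}\int_{\mathbb T}\|\nabla\ln f\|^2dx=\frac{\pi\kappa^2}2.$$

Among sequences $k=o(n)$, Theorem 19(b) shows that the ordinary bootstrap is consistent exactly when $k\sim\kappa^{-1}\sqrt{2n/\pi}$. For this choice, which depends on the unknown $\kappa$, the shift caused by repeated points happens to match the smoothing bias.

In the percentile interval the two errors add. Let $A=I_1(\kappa)/I_0(\kappa)$, a ratio of modified Bessel functions. Then $v=2\kappa^2(1-A/\kappa-A^2)$. The inequality $A\ge\kappa/(1+\sqrt{1+\kappa^2})$ of Amos (1974) gives $A/\kappa+A^2\ge1/2$. Hence $v\le\kappa^2$ and $2\sqrt{\lambda/v}\ge\sqrt{2\pi}$.

By Theorem 19(c), for every $\kappa>0$ and every $k=o(n)$, the nominal 95% percentile interval has limiting coverage at most

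$$\Phi(1.96-\sqrt{2\pi})<0.30.$$

## 4. APPLICATIONS

Singh et al. (2003) used $n=15{,}000$ simulated observations for methanol ($p=1$) and for diethyl ether ($p=4$), and they recommended $k=4$. We evaluate our formulas at this sample size. The probabilities below are bounds from Lemma 5. The shifts are approximations given by the leading term in Theorem 12(c).

For the ordinary bootstrap with $k=4$, we have $\theta\approx125$, so a resample gives a finite estimate with probability below $10^{-19}$. The probability of a zero distance is at least 0.12 for $k=7$ and at most 0.042 for $k=8$. At $k=8$, therefore, nearly all resamples give finite estimates, but these are shifted downward by roughly $1/7\approx0.14$. For comparison, the entropy of a free rotor is $\ln2\pi=1.838$, and the parametric estimate for methanol quoted by Singh et al. is 1.744. The shift is larger than the whole difference between these two values.

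Smaller resamples can also give finite but shifted estimates. With $k=4$ and $m=2000$, the probability of a zero distance is below 0.006, yet the distribution of $T_n^*$ is displaced by about $m^{3/2}/(3n)\approx2.0$. With $m=150$, the displacement is about 0.04.

Theorem 18 covers both dimensions, provided that the torsional density belongs to $\mathcal F$ and distances are measured on the torus. It shows that the resample size should be chosen to make $m^{3/2}/(kn)$ small. The absence of zero distances is not a sufficient check.
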